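# The Exact Asymptotic Trade-Off Between Uploads and Regret in Smooth, Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—A federated learning (FL) server that must hold a good model at all times pays for accuracy with uploads. We determine the asymptotic trade-off for a fixed number of heterogeneous devices and a fixed model dimension. We assume independent i.i.d. data streams, smooth losses with a strongly convex average, finite fourth moments, and nondegenerate gradient noise. First, we give an event-triggered algorithm in which device $j$ makes $(\rho_j+o(1))\log T$ expected uploads in $T$ slots and the expected regret of the server's model is $(\sum_j\Psi(Q_j,\rho_j)+o(1))\log T$. Here $Q_j$ is the gradient covariance normalized by the Hessian, and $\Psi$ is the value of a stopping problem for an unstable Ornstein–Uhlenbeck process. Second, we prove a matching converse for all protocols, even with messages of unlimited size and free broadcasts. For finite sample spaces, it holds at almost every data distribution. For general sample spaces, it holds up to a factor $1-\varepsilon$ almost everywhere in a family of small perturbations of any given distribution. Third, we solve the same problem for scheduled uploads. Comparing the two limits shows that event triggering saves at most a factor $1+2/d_j$ in the uploads of device $j$, where $d_j$ is the effective rank of $Q_j$.

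**Index Terms**—Federated learning, event-triggered communication, asymptotic efficiency, optimal stopping, lower bounds.

## I. INTRODUCTION

In federated learning (FL), edge devices keep their data and send model updates to a central server. When the data arrive as streams, the server's model is in use while it is being trained, so every delayed update has a cost. Event-triggered communication tries to spend each message when it is most useful: a device transmits only after its local model has moved far enough.

Consider a server and $n$ devices. In slot $t$, device $j$ draws $\xi_j(t)\sim P_j$, independently over $j$ and $t$. The *instance* $P=(P_1,\dots,P_n)$ is unknown, and its components may differ. The goal is to learn

$$w^*=\arg\min_{w\in\mathbb R^m}f(w),\qquad f=\frac1n\sum_{j=1}^nf_j,\qquad f_j(w)=\mathbb E f_j(w,\xi_j). \tag{1}$$

Let $w_a(t)$ be the server's model in slot $t$. We measure accuracy by the regret

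$$R(T)=\sum_{t=1}^T\mathbb E\{f(w_a(t))-f(w^*)\},$$

and communication by the expected number $N_j(T)$ of uploads of device $j$ in the first $T$ slots.

He, Yi, Zhao, Johansson and Gupta [1] proved that event-triggered FL can keep the asymptotic efficiency of centralized averaged stochastic gradient descent (SGD) [2]. Their theorem needs thresholds $o(\eta^{3/2})$ for step size $\eta$, which is smaller than the order of a single SGD step. They left the number of messages as an open problem. We ask how many messages a given statistical efficiency requires under *any* protocol, and how much of the saving is due to event triggering.

### A. Related Work

The results closest to this question are sufficient conditions for particular algorithms. Local SGD is asymptotically efficient under conditions that require more than order $\sqrt T$ rounds [3]. For devices with a common loss, logarithmic regret is attainable with $O(\log T)$ rounds, without sharp constants [4]. That work counts bits and charges regret at the devices' query points. Event-triggered estimators with decaying communication rates are known for linear models [5], including efficient ones with one-bit messages [6]. Event-triggered gossip learning is analyzed in [7]. Lower bounds for distributed monitoring [8] and distributed estimation [9] count bits, up to constant or logarithmic factors.

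Exact results exist for sampling a process whose law is known. For scalar Brownian motion, event triggering gains a factor of three over periodic sampling [10]. For vector Brownian motion, the optimal ellipsoidal trigger and its gain were found in [11], and we reuse that ellipsoid. Rearrangement arguments that optimize the trigger and the estimator jointly appear in [12], [13], [14]. The last of these also gives a closed form for the stable scalar Ornstein–Uhlenbeck process. In [15], the sampling of stable Ornstein–Uhlenbeck processes motivates a client selection rule for FL.

We also use distributed one-step Newton estimation [16], doubly exponential stages as in batched bandits [17], and Le Cam's limit experiments [18], [19]. The almost-everywhere form of our converse follows the classical treatment of superefficiency [19], [20].

### B. Contributions

All results concern fixed $m$ and $n$, with $T\to\infty$, under Assumptions II.1 and II.2.

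- We construct an event-triggered algorithm and compute the exact leading terms of its regret and upload counts. It needs no knowledge of the instance and uses $O((\log\log T)^2)$ broadcasts.
- We prove that no protocol does better, apart from superefficiency. The bound is exact almost everywhere for finite sample spaces, and holds in a local form in general. To our knowledge, this is the first Hájek–Le Cam type bound that is sharp under a budget on the number of messages.
- We show that any upload count of larger order than $\log T$ suffices for the centralized regret. At almost every instance with finite sample spaces, $O(\log T)$ does not.
- We bound the advantage of the best event trigger over the best schedule at every budget, and find it exactly for large budgets. It never exceeds a factor of three, and it vanishes as the effective rank grows.

### C. Notations and Paper Outline

*Notations:* We write $\|x\|_Q^2=x^\top Qx$ and $x_+=\max\{x,0\}$. The spectral norm is $\|Q\|$, and $d(Q)=\operatorname{tr}Q/\|Q\|$ is the effective rank. Logarithms are natural. For a grid step $h>0$, we write $\beta=e^h-1$.

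*Paper outline:* Section II states the results, Section III gives examples, and Section IV concludes. The proofs are in the Appendix.

## II. MAIN RESULTS

### A. Protocols and the Trade-Off Function

In each slot of a *protocol*, the devices draw their samples. Then each device in turn either uploads one message or stays silent. Finally, the server chooses $w_a(t)$ and may broadcast.

The *transcript* consists of a shared random seed and all messages and silences so far. The server's actions are measurable functions of the transcript. A device's actions are measurable functions of the transcript and its own samples so far. Thus messages can have any size, devices overhear everything, and timing and silence can carry information.

A protocol is *scheduled* if each decision on whether to upload depends only on the transcript. This covers fixed timetables, random device selection, polling by the server, and upload times announced in advance.

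**Assumption II.1:** Each sample space $\Xi_j$ is a Borel subset of a Euclidean space. Each $f_j(w,\xi)$ is measurable in $\xi$ and twice continuously differentiable in $w$. The quantities $|f_j(0,\xi)|$, $\|\nabla f_j(0,\xi)\|$, $\sup_w\|\nabla^2f_j(w,\xi)\|$ and the Lipschitz constant of $\nabla^2f_j(\cdot,\xi)$ are at most $\Lambda_j(\xi)$, where $\mathbb E\Lambda_j^4<\infty$.

**Assumption II.2:** The function $f$ is $s$-strongly convex for some $s>0$, and each $S_j=\operatorname{Cov}\nabla f_j(w^*,\xi_j)$ is positive definite.

We call an instance *regular* if both assumptions hold. Put

$$H=\nabla^2f(w^*),\qquad Q_j=\frac1{2n^2}H^{-1/2}S_jH^{-1/2}.$$

The efficient covariance in [1], [2] corresponds to an excess risk $\sum_j\operatorname{tr}Q_j/t$. We therefore call $\sum_j\operatorname{tr}Q_j\,\log T$ the *centralized regret*.

Let $V$ be a standard Brownian motion in $\mathbb R^m$, and let

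$$dX_u=\tfrac12X_u\,du+dV_u,\qquad X_0=0. \tag{2}$$

This process describes, in logarithmic time, $\sqrt t$ times the change in a running average since it was last reported. For $Q\succ0$ and $0<\rho<\infty$, define

$$\Psi(Q,\rho)=\rho\inf\Big\{\mathbb E\|X_\tau\|_Q^2:\ \tfrac1\rho\le\mathbb E\tau<\infty\Big\},\qquad \Psi_0(Q,\rho)=\rho(e^{1/\rho}-1)\operatorname{tr}Q. \tag{3}$$

The infimum is over possibly randomized stopping times. The choice $\tau=1/\rho$ gives $\Psi_0$. We set both functions to $\infty$ at $\rho=0$ and to $\operatorname{tr}Q$ at $\rho=\infty$.

The function $\Psi$ depends on $Q$ only through its eigenvalues. It is monotone and homogeneous in $Q$, hence continuous on $Q\succ0$.

### B. Event-Triggered FL Algorithm

The trigger comes from a discrete version of (3). For $\lambda>0$, let

$$W_\lambda(y)=\sup_\nu\mathbb E_y\sum_{l=0}^{\nu-1}\big(\lambda-\|X_{lh}\|_Q^2\big),\qquad \mathcal C_\lambda=\{W_\lambda>0\}.$$

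Here $\mathbb E_y$ means that $X_0=y$, and $\nu\ge1$ ranges over bounded integer stopping times. Let $\nu_\lambda=\min\{l\ge1:X_{lh}\notin\mathcal C_\lambda\}$.

**Proposition II.1:** Let $Q\succ0$, $0<h\le1$ and $0<\rho<1/h$. There is a smallest $\lambda>0$ with $h\,\mathbb E\nu_\lambda=1/\rho$. For this $\lambda$, the set $\mathcal C=\mathcal C(Q,\rho,h):=\mathcal C_\lambda$ and the time $\nu=\nu_\lambda$ satisfy:

1. $\Psi(Q,\rho)\le\rho\,\mathbb E\|X_{\nu h}\|_Q^2\le e^h\Psi(Q,\rho)+\rho\beta\operatorname{tr}Q$.
2. In an orthonormal eigenbasis of $Q$, if $y\in\mathcal C$ and $|y_i'|\le|y_i|$ for all $i$, then $y'\in\mathcal C$.
3. For $y\in\mathcal C$, we have $\mathbb E_y\nu\le\mathbb E\nu$ and $\|y\|_Q^2\le(1+\frac1{\rho h})e^{1+1/\rho}\operatorname{tr}Q$.

*Proof:* See Appendix A. □

Algorithm 1 runs in stages. A short phase finds an anchor point near $w^*$. In the long phase that follows, each device averages its gradients at the anchor and reports a Newton-corrected model when triggered. In stage $k$, *clipping* a symmetric matrix moves each eigenvalue to the nearest point of $[1/k,k]$, and $\operatorname{proj}_k$ projects onto the centered ball of radius $k$.

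---

**Algorithm 1** Anchored Event-Triggered FL

**Inputs:** budgets $\rho_j\in(0,\infty)$ and an integer $k_0\ge3$ larger than all of them. Set $B_{k_0}=k_0$ and $w_a=0$. The server holds $w_a$ between updates.

**For** $k=k_0,k_0+1,\dots$:

1. Set $B=B_k$, $h=1/k$ and $K=\lceil\frac k2\log B\rceil$. Set $u_l=Be^{lh}$ and $i_l=\lceil u_l\rceil$ for $0\le l\le K$, and $B_{k+1}=i_K$.

2. *Anchor phase.* Set $z_0=0$. For $r=0,\dots,2k$:
   - Each device uploads its mean gradient and mean Hessian at $z_r$ over $B$ new samples.
   - The server averages them to get $\hat g_r$ and, after clipping, $\hat H_r$.
   - If $r<k$, it broadcasts $z_{r+1}=\operatorname{proj}_k(z_r-k^{-1/2}\hat g_r)$.
   - If $k\le r<2k$, it broadcasts $z_{r+1}=\operatorname{proj}_k(z_r-\hat H_r^{-1}\hat g_r)$.
   - If $r=2k$, it broadcasts $\hat H=\hat H_{2k}$.

3. Put $z=z_{2k}$. Device $j$ computes the clipped sample covariance $\hat S_j$ of its last $B$ gradients. It sets $\hat Q_j=\hat S_j^{1/2}\hat H^{-1}\hat S_j^{1/2}/(2n^2)$ and $\mathcal C_j=\mathcal C(\hat Q_j,\rho_j,h)$.

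4. *Tracking phase* ($i_K$ slots). For $l=0,\dots,K$, in slot $i_l$ of the phase:
   - Device $j$ forms the mean $\bar g_j(l)$ of its $i_l$ gradients at $z$ from this phase.
   - With $\tau_j(l-1)$ denoting the index of its last upload, it uploads $z-\hat H^{-1}\bar g_j(l)$ if $l\in\{0,K\}$ or
$$\sqrt{u_l}\,\hat S_j^{-1/2}\big(\bar g_j(l)-\bar g_j(\tau_j(l-1))\big)\notin\mathcal C_j. \tag{4}$$
   - The server sets $w_a$ to the average of the latest models of the $n$ devices.

---

The *scheduled variant* replaces (4) by the condition $l\in\{\lceil i/(\rho_jh)\rceil:i\ge1\}$.

**Remark II.1:** As in [1], the server averages the last models it received. The threshold on the change of a local model is now of order $t^{-1/2}$, the size of the statistical error. Computing $\mathcal C_j$ requires an $m$-dimensional dynamic program, and we make no claim about its cost. The scheduled variant does not need it.

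### C. Attainable Regret

**Theorem II.1:** At every regular instance, Algorithm 1 makes $O((\log\log T)^2)$ broadcasts and satisfies

$$\lim_{T\to\infty}\frac{N_j(T)}{\log T}=\rho_j\quad\text{for all }j,\qquad \lim_{T\to\infty}\frac{R(T)}{\log T}=\sum_{j=1}^n\Psi(Q_j,\rho_j).$$

The same holds for the scheduled variant with $\Psi_0$ in place of $\Psi$.

*Proof sketch:* The anchor is accurate enough to make the tracking phase linear. We couple the gradient averages with Brownian motions so closely that, with high probability, all triggering decisions agree. Renewal theory then gives both limits. See Appendix B for the full proof. □

### D. Converse for All Protocols

Some exceptional instances are unavoidable, since a server that always outputs one fixed vector has zero regret wherever that vector is optimal.

**Theorem II.2:** For any protocol, write $\rho_j=\limsup_TN_j(T)/\log T\in[0,\infty]$, which may depend on the instance. Consider the inequality

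$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\ \ge\ (1-\varepsilon)\sum_{j=1}^n\Psi(Q_j,\rho_j). \tag{5}$$

1. If all $\Xi_j$ are finite, then (5) holds with $\varepsilon=0$ at Lebesgue-almost every regular instance.
2. In general, let $P$ be regular and $0<\varepsilon<1$. There are bounded mean-zero functions $\phi_j:\Xi_j\to\mathbb R^m$ and a centered ball $\Theta\subset\mathbb R^{nm}$, not depending on the protocol, such that the instances
$$dP_{j,\theta}=(1+\theta_j^\top\phi_j)\,dP_j,\qquad\theta\in\Theta, \tag{6}$$
are regular, and (5) holds at $P_\theta$ for almost every $\theta\in\Theta$.

For scheduled protocols, both conclusions hold with $\Psi_0$ in place of $\Psi$.

*Proof sketch:* On a window of fixed logarithmic length, we simulate the protocol in a Gaussian experiment. The devices remain independent given the transcript, so the Bayes risk splits over devices. A rearrangement inequality shows that silence cannot improve on (3). We then average over instances and windows. See Appendix C for the full proof. □

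**Remark II.2:** The ball $\Theta$ can be taken arbitrarily small, and $Q_j$ is continuous in $\theta$. Suppose a protocol guarantees budgets $\rho_j$ and a common regret constant at all regular instances whose densities relative to $P$ are uniformly close to one. Then that constant is at least the value of $\sum_j\Psi(Q_j,\rho_j)$ at $P$. In this local minimax sense, Algorithm 1 is optimal at every regular instance.

### E. The Value of Event Triggering

Following [11], let $\Omega\succ0$ solve $4\Omega^2+2(\operatorname{tr}\Omega)\Omega=Q$, and put

$$G(Q)=\frac{\operatorname{tr}Q}{2(\operatorname{tr}\Omega)^2}=1+\frac{2\operatorname{tr}(\Omega^2)}{(\operatorname{tr}\Omega)^2}\in\Big[1+\frac2m,\ 3\Big].$$

**Theorem II.3:** For $Q\succ0$ and $0<\rho<\infty$, the following conclusions hold:

1. $\Psi_0\big(Q,(1+2/d(Q))\rho\big)\le\Psi(Q,\rho)\le\Psi_0(Q,\rho)$.
2. If $\rho>1$, then
$$\frac1{2G(Q)\rho}\le\frac{\Psi(Q,\rho)}{\operatorname{tr}Q}-1\le\frac{\rho}{2G(Q)(\rho-1)^2}.$$
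3. If $Q=qI$, then $\Psi(Q,\rho)=q\rho\,U_m^{-1}(1/\rho)$, where
$$U_m(y)=\int_0^1x^{m/2-1}\,\frac{1-e^{-(1-x)y/2}}{1-x}\,dx.$$

*Proof sketch:* We apply Itô's formula to suitable functions of quadratic forms in $X$. See Appendix D for the full proof. □

**Remark II.3:** By 1), a fixed, nearly geometric timetable with $1+2/d(Q_j)$ times as many uploads does at least as well as the optimal event trigger. Since $\Psi_0/\operatorname{tr}Q-1\sim1/(2\rho)$, conclusion 2) shows that the factor needed tends to exactly $G(Q_j)$ as the budget grows.

**Corollary II.1:** For every function $\omega(T)\to\infty$, there is a scheduled protocol with $N_j(T)\le\omega(T)\log T$ for large $T$ and

$$R(T)=(1+o(1))\sum_j\operatorname{tr}Q_j\,\log T \tag{7}$$

at every regular instance. Conversely, fix any protocol and let all $\Xi_j$ be finite. At almost every regular instance, (7) implies $\limsup_TN_j(T)/\log T=\infty$ for every $j$.

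*Proof:* The first claim is proved at the end of Appendix B. The second follows from Theorem II.2, since Theorem II.3 gives $\Psi(Q,\rho)>\operatorname{tr}Q$ for $\rho<\infty$. □

## III. EXAMPLES

The following values come from the formulas above. Consider least squares with data $y=x^\top w^*+v$. The features have a common nonsingular second-moment matrix. The noise is independent of them and centered, with variance $\sigma_j^2>0$ at device $j$. Assume finite eighth moments. For the loss $\frac12(y-x^\top w)^2$, we get $Q_j=\sigma_j^2I/(2n^2)$.

### A. Effect of the Dimension

Let every $\rho_j=1$, so each device uploads once, on average, whenever its data grow by a factor $e$. The scheduled regret is $e-1\approx1.72$ times the centralized regret. For $m=1$, we have $U_1(y)=y-y^2/6+y^3/45-\cdots$, and event triggering lowers the ratio to $U_1^{-1}(1)\approx1.21$. For $m=1000$, a timetable matches the optimal trigger with $0.2\%$ more uploads.

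### B. Allocation Among Devices

For large budgets, the excess regret is proportional to $\sum_j\sigma_j^2/\rho_j$ to first order. For a fixed total budget, this is minimized by $\rho_j\propto\sigma_j$. With the equal weights in (1), the noisier devices should therefore upload more often.

## IV. CONCLUSIONS AND FUTURE WORK

For smooth, strongly convex FL with stationary data, the asymptotic trade-off between uploads and regret is governed by the single stopping problem (3). Geometric spacing reduces the number of messages from linear to logarithmic. Event triggering contributes a further factor of at most $1+2/d(Q_j)$. Our results do not cover dimensions that grow with $T$, drifting distributions, singular gradient covariances, or costs measured in bits. These are natural next questions.

## APPENDIX

### A. Proof of Proposition II.1

Take $Q$ diagonal. Let $\mathcal M$ be the class of functions that are even in each coordinate and nonincreasing in its absolute value. Define $\mathcal Pg(y)=\mathbb Eg(e^{h/2}y+\sqrt\beta Z)$ with $Z\sim N(0,I)$. Convolution of even unimodal functions on $\mathbb R$ is even and unimodal, so $\mathcal P$ preserves the bounded nonnegative members of $\mathcal M$.

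The finite-horizon values satisfy $W^0=0$ and $W^{N+1}=\lambda-\|y\|_Q^2+\mathcal P(W^N)_+$. They belong to $\mathcal M$, and

$$W^N(y)\le W^N(0)\le\lambda\sum_{l\ge0}\mathbb P(\|X_{lh}\|_Q^2<\lambda)<\infty,$$

because $X_{lh}\sim N(0,(e^{lh}-1)I)$. Their increasing limit $W_\lambda$ satisfies

$$W_\lambda(y)=\lambda-\|y\|_Q^2+\mathcal P(W_\lambda)_+(y). \tag{8}$$

Thus $W_\lambda$ is continuous and strictly decreasing in each $|y_i|$. This proves 2), shows that $\{W_\lambda=0\}$ is a null set, and gives

$$\{\|y\|_Q^2<\lambda\}\subset\mathcal C_\lambda\subset\{\|y\|_Q^2<\lambda+W_\lambda(0)\}. \tag{9}$$

Since $\mathcal C_\lambda$ is bounded, $\mathbb E\nu_\lambda\le\sum_l\mathbb P(X_{lh}\in\mathcal C_\lambda)<\infty$. Iterating (8) yields

$$W_\lambda(0)=\mathbb E\sum_{l<\nu_\lambda}(\lambda-\|X_{lh}\|_Q^2)\le\lambda\,\mathbb E\nu_\lambda. \tag{10}$$

As a finite supremum of increasing affine functions, $W_\lambda(y)$ is increasing and continuous in $\lambda$. Hence, almost surely, $\nu_{\lambda'}=\nu_\lambda$ for $\lambda'$ close to $\lambda$. By dominated convergence, $\mathbb E\nu_\lambda$ is continuous. By (9) and (10), it tends to $1$ as $\lambda\downarrow0$ and to $\infty$ as $\lambda\to\infty$. So the required $\lambda$ exists.

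Let $\nu'\ge1$ be a stopping time with $\mathbb E\nu\le\mathbb E\nu'<\infty$. Truncation and (10) give

$$\mathbb E\sum_{l<\nu'}\|X_{lh}\|_Q^2\ge\lambda\mathbb E\nu'-W_\lambda(0)\ge\mathbb E\sum_{l<\nu}\|X_{lh}\|_Q^2.$$

By Lemma A.1, it follows that

$$\mathbb E\|X_{\nu h}\|_Q^2\le\mathbb E\|X_{\nu'h}\|_Q^2. \tag{11}$$

For $\tau$ admissible in (3), take $\nu'=\lfloor\tau/h\rfloor+1$. The strong Markov property bounds the right side of (11) by $e^h\mathbb E\|X_\tau\|_Q^2+\beta\operatorname{tr}Q$. Since $\nu h$ is itself admissible, 1) follows.

Taking $\nu'=\lceil1/(\rho h)\rceil$ in (11) gives $\lambda\le\mathbb E\|X_{\nu h}\|_Q^2\le e^{1+1/\rho}\operatorname{tr}Q$. With (9) and (10), this proves the norm bound in 3). Finally, $y\mapsto\mathbb P_y(\nu>l)$ belongs to $\mathcal M$ by induction on $l$, so $\mathbb E_y\nu\le\mathbb E\nu$. □

### B. Proof of Theorem II.1

We have $B_k^{3/2}\le B_{k+1}\le2B_k^{3/2}$, so $\log B_k$ is of order $(3/2)^k$. Slot $T$ therefore lies in a stage $k=O(\log\log T)$. The broadcasts and the anchor-phase uploads up to that stage number $O(k^2)$.

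Each stage has finite expected regret, so it suffices to study large $k$. Let $L=\max_j\mathbb E\Lambda_j$. We may assume that $\|w^*\|\le k$, that $L\le\sqrt k$, and that $s$ and all eigenvalues of the $S_j$ lie in $[1/k,k]$. The notation $\tilde O$ hides powers of $\log B$, and $C$ denotes constants. In particular, $k$ and $K$ are $\tilde O(1)$.

*Step 1: The anchor.* Let

$$\Delta=\max_r\big(\|\hat g_r-\nabla f(z_r)\|+\|\hat H_r-\nabla^2f(z_r)\|\big).$$

Clipping is a Frobenius projection onto a convex set that contains the true Hessians. Each round uses new samples at a point of norm at most $k$. Hence $\|\Delta\|_{L^4}=\tilde O(B^{-1/2})$.

Put $D_r=\|z_r-w^*\|\le2k$. The gradient steps give $D_{r+1}\le(1-s/\sqrt k)D_r+\Delta/\sqrt k$, so $D_k\le ke^{-s\sqrt k}+\Delta/s$. With $a=3k^2$, the Newton steps give

$$D_{r+1}\le k\big(2k\Delta+\tfrac L2D_r^2+\Delta\big)\le a(D_r^2+\Delta).$$

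If $a^2\Delta\le1/8$, then $aD_k\le1/4$ for large $k$, and induction gives $aD_{k+i}\le\max\{2^{-2^i-1},2a^2\Delta\}$. Otherwise, $D_{2k}\le2k\le16ka^2\Delta$. Since $2^{-2^k}=o(1/B)$, we obtain $\|z-w^*\|_{L^4}=\tilde O(B^{-1/2})$.

The linearization error $b=z-w^*-\hat H^{-1}\nabla f(z)$ satisfies $\|b\|\le k(\Delta D_{2k}+LD_{2k}^2/2)$. Therefore

$$\|b\|_{L^2}=\tilde O(B^{-1}),\qquad\text{and also }\|b\|=O(k^2)\text{ surely}. \tag{12}$$

Let $S_j(z)$ be the gradient covariance at $z$. Assumption II.1 gives $\|S_j(z)-S_j\|=O(k)\|z-w^*\|$, and the fourth moments give $\|\hat S_j-S_j\|_{L^2}=\tilde O(B^{-1/2})$. By Chebyshev's inequality, the event

$$\mathcal E=\Big\{\|\hat H-H\|+\sum_j\big(\|\hat S_j-S_j\|+\|S_j(z)-S_j\|\big)\le B^{-1/3}\Big\}$$

has $\mathbb P(\mathcal E^c)=\tilde O(B^{-1/3})$.

*Step 2: Linearization.* For $0\le l<K$, *block* $l$ consists of the tracking slots $i_l,\dots,i_{l+1}-1$. Its length is $\beta u_l+O(1)$. Define

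$$\bar\epsilon_j(l)=\bar g_j(l)-\nabla f_j(z),\qquad e_j(l)=\sqrt{u_l}\,\bar\epsilon_j(\tau_j(l)).$$

By (4) and Proposition II.1, $e_j(l)$ is within $O(k^C)$ of $\sqrt{u_l}\bar\epsilon_j(l)$. Thus $\|e_j(l)\|_{L^4}=\tilde O(1)$. In block $l$,

$$w_a-w^*=b-\frac{\hat H^{-1}}{n\sqrt{u_l}}\sum_je_j(l).$$

Taylor's formula with a cubic remainder, (12), and $B\le u_l\le2B^{3/2}$ give

$$u_l\,\mathbb E\{f(w_a)-f(w^*)\}=\frac1{2n^2}\mathbb E\Big\|\hat H^{-1}\sum_je_j(l)\Big\|_H^2+\tilde O(B^{-1/4}). \tag{13}$$

At $l=K$ all devices upload, so $\mathbb E\|w_a-w^*\|^2=O(k^4/B_{k+1})$. This model is held for $(2k+4)B_{k+1}$ slots, until block $0$ of the next stage. These slots contribute $O(k^5)$ to the regret.

*Step 3: Coupling.* Condition on the anchor phase. On $\mathcal E$, apply Lemma A.4 to the noise, standardized by $S_j(z)^{-1/2}$, between consecutive points of $0,i_0,\dots,i_K$. This gives independent standard Brownian motions $V_j$ such that each standardized partial sum up to $i_l$ is within $\tilde O(1)$ of $V_j(i_l)$ in $L^2$. Off $\mathcal E$, take any independent Brownian motions.

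Put $\bar V_j(l)=V_j(u_l)/u_l$. On $\mathcal E$, we have $\hat S_j^{-1/2}S_j(z)^{1/2}=I+O(B^{-1/3})$. Hence $\hat S_j^{-1/2}\bar\epsilon_j(l)-\bar V_j(l)$ has conditional $L^2$ norm $\tilde O(B^{-5/6})$, and

$$\zeta=\sqrt{u_K}\max_{j,l}\big\|\hat S_j^{-1/2}\bar\epsilon_j(l)-\bar V_j(l)\big\|$$

has conditional $L^2$ norm $\tilde O(B^{-1/12})$.

Define an *ideal run* by using $\bar V_j$ in place of $\hat S_j^{-1/2}\bar g_j$ in (4). Let $\tilde\tau_j(l)$ be its last upload index up to $l$, and put

$$x_j(l)=\sqrt{u_l}\big(\bar V_j(l)-\bar V_j(\tilde\tau_j(l))\big),\qquad\tilde e_j(l)=\sqrt{u_l}\,\bar V_j(l)-x_j(l).$$

By Brownian time inversion, the increments of $\bar V_j$ are independent, and those up to index $l$ are independent of $\bar V_j(l)$. The ideal test vector at index $l$ is $e^{h/2}x_j(l-1)+\sqrt\beta Z_l$, with independent standard Gaussian vectors $Z_l$. So $x_j$ consists of i.i.d. cycles distributed as $(X_{lh})_{l<\nu}$ in Proposition II.1.

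Let $\delta=B^{-1/24}$ and suppose $2\zeta\le\delta$. At the first disagreement between the two runs, the ideal test vector is within $\delta$ of both $\mathcal C_j$ and its complement. We bound the probability of such a point $y$, working in the positive orthant of an eigenbasis.

By Proposition II.1 2), we have $(y-\delta\mathbf 1)_+\in\mathcal C_j$ and $y+\delta\mathbf 1\notin\mathcal C_j$. By the same property, these points $y$ lie in an interval of length $2\delta\sqrt m$ on each line parallel to $\mathbf 1$. Summing over orthants, a Gaussian vector with covariance $\beta I$ is such a point with probability at most $2^m\delta\sqrt{m/\beta}$.

A union bound now shows that, outside an event of probability $\tilde O(B^{-1/24})$, the event $\mathcal E$ holds, all decisions agree, and $\|\hat S_j^{-1/2}e_j(l)-\tilde e_j(l)\|\le\delta$. The expected upload counts of the two runs thus differ by $o(1)$.

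Both $e_j(l)$ and $\tilde e_j(l)$ have $L^4$ norm $\tilde O(1)$. Using the Cauchy–Schwarz inequality on the exceptional event, the right side of (13) equals

$$\frac1{2n^2}\mathbb E\Big\|\sum_j\hat S_j^{1/2}\tilde e_j(l)\Big\|_{\hat H^{-1}}^2+\tilde O(B^{-1/48}).$$

Given the anchor phase, the $\tilde e_j(l)$ are independent. They are centered because $\mathcal C_j=-\mathcal C_j$. Also, $x_j(l)$ is conditionally independent of $\bar V_j(l)$. The regret of the first $K'\le K$ blocks is therefore

$$\sum_j\beta\sum_{l<K'}\mathbb E\big\{\operatorname{tr}\hat Q_j+\|x_j(l)\|_{\hat Q_j}^2\big\}+o(1). \tag{14}$$

*Step 4: Renewal.* Condition again on the anchor phase, and consider the cycles of $x_j$ that begin before $K'$. By Proposition II.1 3), they overshoot $K'$ by at most $\mathbb E\nu=k/\rho_j$ steps on average. Each such step would add $O(k^C)$ to (14).

By Wald's identity, the expected number of these cycles lies in $[\rho_jhK',\rho_jhK'+1]$. By Lemma A.1, each has mean cost $\mathbb E\|X_{\nu h}\|^2_{\hat Q_j}$. By Proposition II.1 1) and continuity of $\Psi$, this cost is $\Psi(Q_j,\rho_j)/\rho_j+o(1)$ uniformly on $\mathcal E$. Off $\mathcal E$ it is $O(k^C)$.

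A second use of Wald's identity shows that the first $K'$ blocks have regret

$$\Big(\sum_j\Psi(Q_j,\rho_j)+o(1)\Big)hK'+O(k^C),$$

and contain $\rho_jhK'+O(1)$ expected uploads of device $j$.

For a complete stage, $hK=\log(B_{k+1}/B_k)+O(1)$. If slot $T$ lies in stage $k$ after exactly $K'$ complete blocks, then $\log T=\log B_k+hK'+O(\log k)$. Sum over the stages and handle the incomplete block by monotonicity. Since every power of $k$ is $o(\log T)$, both limits follow.

*Step 5: Scheduled uploads.* Here $u_l/u_{\tau_j(l)}\le e^{1/\rho_j+h}$, which gives the moment bound in Step 2. The two runs always agree. A cycle of $\nu$ steps has $|\nu h-1/\rho_j|\le h$ and mean cost $(e^{\nu h}-1)\operatorname{tr}\hat Q_j$. Summing as above gives $\Psi_0$.

For Corollary II.1, use in stage $k$ the common budget

$$\rho(k)=\max\Big\{1,\ \tfrac12\min\big\{k,\ \inf_{T\ge B_k}\omega(T)\big\}\Big\}.$$

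The scheduled estimates are uniform over $1\le\rho<k$. Since $\rho(k)\to\infty$, each summand in braces in (14) has expectation $\operatorname{tr}Q_j+o(1)$, which gives (7). The upload count is at most $(1+o(1))\rho(k)\log T$. □

### C. Proof of Theorem II.2

*Step 1: The families.* Let $P$ be regular, and let each $\phi_j$ be bounded and centered with nonsingular covariance. On a small ball $\Theta$, the instances (6) are regular and uniformly strongly convex, because the Hessians change by $O(\|\theta\|)$ uniformly in $w$.

The family is differentiable in quadratic mean, with scores $\phi_j/(1+\theta_j^\top\phi_j)$. Its Fisher information matrices $J_j(\theta)$ are continuous, and they and their inverses are bounded on $\Theta$. By the implicit function theorem,

$$\frac{\partial w_\theta^*}{\partial\theta_j}=-\frac1nH_\theta^{-1}C_j(\theta),\qquad C_j(\theta)=\int\nabla f_j(w_\theta^*,\xi)\phi_j(\xi)^\top dP_j(\xi).$$

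The matrix $\tilde S_j=C_jJ_j^{-1}C_j^\top$ is the covariance of the projection of the gradient onto the span of the scores in $L^2(P_{j,\theta})$.

For conclusion 1), let $P$ have full support, and let the entries of $\phi_j$ be a basis of the centered functions on $\Xi_j$. Then $\tilde S_j(\theta)=S_j(\theta)$. Countably many such families cover all regular instances of full support, and the instances without full support form a null set.

For conclusion 2), let $\phi_j$ be a bounded centered $L^2$ approximation of $S_j^{-1/2}(\nabla f_j(w^*,\cdot)-\nabla f_j(w^*))$. If the approximation is good and $\Theta$ is small, then $\tilde S_j(\theta)\succeq(1-\varepsilon)S_j(\theta)$ on $\Theta$.

In both cases, put

$$A_j=-\frac{H_\theta^{-1/2}C_jJ_j^{-1/2}}{\sqrt2\,n},\qquad A=[A_1\ \cdots\ A_n],\qquad\tilde Q_j=A_jA_j^\top\succeq(1-\varepsilon)Q_j(\theta).$$

Let $\bar A=\sup_\Theta\|A\|$, and define $\kappa(Q,c)=\inf_{0<\rho<\infty}\{\Psi(Q,\rho)+c\rho\}$. By Lemma A.2, it suffices to prove, for fixed rational $c_j\ge0$ and almost every $\theta$, that

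$$\limsup_{T\to\infty}\frac{R(T)+\sum_jc_jN_j(T)}{\log T}\ge\sum_j\kappa_j(\theta),\qquad\kappa_j(\theta)=\kappa(\tilde Q_j(\theta),c_j). \tag{15}$$

*Step 2: One window.* Fix $\theta\in\Theta$, $h>0$, an integer $K\ge1$, and $D>0$. For $0\le l\le K$, set

$$p_l=2e^{lh},\qquad t_l=p_l-1,\qquad T_l=\lfloor Tt_l\rfloor,\qquad\Delta_l=t_l-t_{l-1},$$

with $t_{-1}=T_{-1}=0$. Block $l$ now means the slots in $(T_{l-1},T_l]$. Blocks $1,\dots,K$ form the *window*.

For a local parameter $\vartheta$ with $\|\vartheta\|\le D$, let $\theta_j'=\theta_j+J_j(\theta)^{-1/2}\vartheta_j/\sqrt T$. Uniformly in such $\vartheta$,

$$\sqrt{T/2}\,H_\theta^{1/2}(w^*_{\theta'}-w^*_\theta)=A\vartheta+o(1). \tag{16}$$

Let $\bar w_l$ be the average of $w_a(t)$ over block $l$. Let $\hat v_l$ be the projection of $v_l=\sqrt{T/2}\,H_\theta^{1/2}(\bar w_l-w_\theta^*)$ onto the centered ball of radius $\bar AD$. Let $\delta_{j,l}$ indicate that device $j$ uploads in block $l$. Define the loss

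$$\ell=\sum_{l=1}^K\Big(\Delta_l\|\hat v_l-A\vartheta\|^2+\sum_jc_j\delta_{j,l}\Big).$$

For all $\vartheta$, we have $\ell\le C_0(1+D^2+\|\vartheta\|^2)$, with $C_0$ independent of $D$, $\theta$ and $T$. For $\|\vartheta\|\le D$, uniformly over all outcomes,

$$\|\hat v_l-A\vartheta\|^2\le T\big(f_{\theta'}(\bar w_l)-f_{\theta'}(w^*_{\theta'})\big)+o(1). \tag{17}$$

Indeed, this is trivial if the main term on the right exceeds $4\bar A^2D^2$. Otherwise, strong convexity gives $\bar w_l-w^*_{\theta'}=O(T^{-1/2})$. Then Taylor's formula and (16) show that this term is $\|v_l-A\vartheta\|^2+o(1)$, and the projection does not increase the distance.

Let $F_T(\theta')$ be the expected regret in the window under $P_{\theta'}$, plus the expected uploads there weighted by the $c_j$, with the total capped at $C_0(1+2D^2)$. Set $F_T=0$ outside $\Theta$. By (17) and convexity of $f_{\theta'}$,

$$\mathbb E_{\theta'}\ell\le F_T(\theta')+o(1)\qquad\text{uniformly for }\|\vartheta\|\le D. \tag{18}$$

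*Step 3: The Gaussian experiment.* Draw $\vartheta\sim N(0,I)$. Given $\vartheta$, draw independent $Y_{j,l}\sim N(\Delta_l\vartheta_j,\Delta_lI)$ for $0\le l\le K$.

The length of block $l$ divided by $T$ tends to $\Delta_l$. So Lemma A.5 gives kernels, not depending on $\vartheta$, that turn each $Y_{j,l}$ into samples for device $j$ in block $l$. Apply them independently. Uniformly for $\|\vartheta\|\le D$, the resulting samples are within $o(1)$ in total variation of samples from $P_{\theta'}$. Run the protocol on them. We claim that

$$\mathbb E\ell\ge e^{-h}\sum_j(Kh\,\kappa_j-c_j). \tag{19}$$

Let $\mathcal D_j$ collect $\vartheta_j$, the $Y_{j,l}$, and the simulated samples of device $j$. Let $\Pi_l$ be the transcript through block $l$. The $\mathcal D_j$ are independent given the seed. Each turn appends to the transcript a function of that transcript and at most one $\mathcal D_j$, which preserves conditional independence. Hence the $\vartheta_j$ are independent given $\Pi_l$. This is the rectangle property of communication protocols.

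Write $A_j=\tilde Q_j^{1/2}O_j$ with $O_jO_j^\top=I$, and let $a_{j,l}=\mathbb E\{O_j\vartheta_j\mid\Pi_l\}$. Since $\hat v_l$ is a function of $\Pi_l$,

$$\mathbb E\|\hat v_l-A\vartheta\|^2\ge\sum_j\mathbb E\|O_j\vartheta_j-a_{j,l}\|^2_{\tilde Q_j}. \tag{20}$$

Fix $j$. Let $\mathcal F_l$ be generated by the seed, all $\mathcal D_i$ with $i\ne j$, and device $j$'s Gaussian observations and samples through block $l$. Given $\mathcal F_l$, the vector $O_j\vartheta_j$ has law $N(M_l,I/p_l)$, where $M_l=O_j\sum_{i\le l}Y_{j,i}/p_l$. The increment $M_{l+1}-M_l$ is independent of $\mathcal F_l$, with law $N(0,(p_l^{-1}-p_{l+1}^{-1})I)$. For $l\ge1$ we have $\Delta_l=e^{-h}\beta p_l$, so

$$\Delta_l\,\mathbb E\|O_j\vartheta_j-a_{j,l}\|^2_{\tilde Q_j}=e^{-h}\beta\big(\operatorname{tr}\tilde Q_j+p_l\,\mathbb E\|M_l-a_{j,l}\|^2_{\tilde Q_j}\big). \tag{21}$$

Split the window into cycles. The first starts at block $1$, and a new one starts at each later block in which device $j$ uploads. Consider a cycle that starts at block $\sigma$, let $\nu$ be its length, and condition on $\mathcal F_\sigma$. Then $\nu\ge1$ is a bounded stopping time, and $\sqrt{p_{\sigma+i}}(M_{\sigma+i}-M_\sigma)$, $i\ge0$, is a copy of $X_{ih}$.

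During the cycle, the transcript equals the one obtained by forcing device $j$ to be silent after block $\sigma$. That transcript is $\mathcal F_\sigma$-measurable. Thus $a_{j,l}$ agrees, during the cycle, with a sequence that is fixed under our conditioning.

Apply Lemma A.3 with $\lambda=\kappa_jh/\beta-\operatorname{tr}\tilde Q_j$, followed by Lemmas A.1 and A.2. For some bounded stopping time $\nu'\ge1$,

$$\mathbb E\Big\{\kappa_jh\nu-\beta\sum_{l=\sigma}^{\sigma+\nu-1}\big(\operatorname{tr}\tilde Q_j+p_l\|M_l-a_{j,l}\|^2_{\tilde Q_j}\big)\,\Big|\,\mathcal F_\sigma\Big\}\le\kappa_jh\,\mathbb E\nu'-\mathbb E\|X_{\nu'h}\|^2_{\tilde Q_j}\le c_j. \tag{22}$$

The cycle lengths sum to $K$, and there are at most $1+\sum_{l=1}^K\delta_{j,l}$ cycles. Summing (22) and using (20) and (21) proves (19).

*Step 4: Averaging.* Put $\varrho(D)=C_0\mathbb E\{(1+D^2+\|\vartheta\|^2)1_{\|\vartheta\|>D}\}$, which tends to zero as $D\to\infty$. The loss is bounded on $\{\|\vartheta\|\le D\}$. So (18), (19) and the total variation bound give, for every $\theta\in\Theta$,

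$$\liminf_{T\to\infty}\int\pi_\theta(v)F_T(\theta+v/\sqrt T)\,dv\ \ge\ \gamma(\theta):=e^{-h}\sum_j\big(Kh\,\kappa_j(\theta)-c_j\big)-\varrho(D). \tag{23}$$

Here $\pi_\theta$ is the sub-probability density of $(J_j(\theta)^{-1/2}\vartheta_j)_j$ on $\{\|\vartheta\|\le D\}$. Its values and support are bounded uniformly in $\theta$.

Let $\mathcal A\subset\Theta$ be measurable. For each $v$, translation is $L^1$-continuous on the function $\theta\mapsto1_{\mathcal A}(\theta)\pi_\theta(v)$. Since $F_T$ is uniformly bounded, a change of variables and dominated convergence in $v$ give

$$\int_{\mathcal A}\int\pi_\theta(v)F_T(\theta+v/\sqrt T)\,dv\,d\theta\le\int_{\mathcal A}F_T(\theta)\,d\theta+o(1).$$

By (23) and Fatou's lemma, $\liminf_T\int_{\mathcal A}F_T\ge\int_{\mathcal A}\gamma$.

Now take $T=t_K^i$ for $i=0,1,\dots$, which gives disjoint windows. The averages $\bar F_N=N^{-1}\sum_{i<N}F_{t_K^i}$ are uniformly bounded. The reverse Fatou lemma gives $\int_{\mathcal A}\limsup_N\bar F_N\ge\int_{\mathcal A}\gamma$. As $\mathcal A$ is arbitrary, $\limsup_N\bar F_N\ge\gamma$ almost everywhere.

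Hence the left side of (15) is at least $\gamma(\theta)/\log t_K$ almost everywhere. Let $D\to\infty$, then $K\to\infty$, then $h\to0$, along countable sequences. Since $\log t_K=Kh+O(1)$, we obtain (15).

*Step 5: Scheduled protocols.* Here the transcript with device $j$ silenced also determines when $j$ next uploads. So $\nu$ is $\mathcal F_\sigma$-measurable. Since $X$ is centered, the conditional mean of the sum in (22), multiplied by $\beta$, is at least $(e^{\nu h}-1)\operatorname{tr}\tilde Q_j$. Thus the left side of (22) is still at most $c_j$ when $\kappa$ is defined from $\Psi_0$. The other steps are unchanged. □

### D. Proof of Theorem II.3

Let $\mathcal L=\frac12\sum_i\partial_i^2+\frac12x^\top\nabla$ be the generator of (2).

*Proof of 1).* The upper bound comes from $\tau=1/\rho$. For the lower bound, put $Y=\|x\|_Q^2/\operatorname{tr}Q$ and $\Gamma=1+2/d(Q)$. Then $\mathcal LY=1+Y$ and $\frac12\|\nabla Y\|^2\le(\Gamma-1)Y$. The increasing concave function $g(y)=\Gamma\log(1+y/\Gamma)$ therefore satisfies

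$$\mathcal Lg(Y)\ge\frac{\Gamma(1+Y)}{\Gamma+Y}-\frac{\Gamma(\Gamma-1)Y}{(\Gamma+Y)^2}=1+\frac{(\Gamma-1)Y^2}{(\Gamma+Y)^2}\ge1.$$

Itô's formula, Jensen's inequality and Lemma A.1 give

$$\mathbb E(\tau\wedge u)\le g\big(\mathbb EY(X_{\tau\wedge u})\big)\le g\big(\mathbb EY(X_\tau)\big).$$

For admissible $\tau$, letting $u\to\infty$ gives $\mathbb EY(X_\tau)\ge\Gamma(e^{1/(\Gamma\rho)}-1)$, as required.

*Proof of 2).* Let $q_i$ be the eigenvalues of $Q$. The equation $\alpha=\sum_i(\sqrt{\alpha^2+4q_i}-\alpha)/4$ has a unique positive root, since its right side is positive and decreasing. Its summands are the eigenvalues of $\Omega$. So $\Omega$ exists, and $\alpha=\operatorname{tr}\Omega$.

For $v=x^\top\Omega x$, direct calculation gives

$$\mathcal Lv=\alpha+v,\qquad\mathcal L(v^2)=\|x\|_Q^2+2v^2,\qquad\|x\|_Q^2\ge2\alpha v. \tag{24}$$

For $b>0$, it follows that $\mathcal L(b-v)_+^2\le\|x\|_Q^2-2\alpha b$ off the null set $\{v=b\}$. The function $(b-v)_+^2$ has compact support and a Lipschitz gradient, so Itô's formula applies and yields

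$$\mathbb E\int_0^\tau\|X_u\|_Q^2\,du\ge2\alpha b\,\mathbb E\tau-b^2.$$

Take $b=\alpha\mathbb E\tau$ and use Lemma A.1. This gives $\Psi(Q,\rho)\ge\operatorname{tr}Q+\alpha^2/\rho$.

For the upper bound, let $b=\alpha/(\rho-1)$, and let $\tau$ be the exit time from $\{v<b\}$. By (24),

$$\alpha\mathbb E\tau\le b\le(\alpha+b)\mathbb E\tau,\qquad\mathbb E\int_0^\tau\|X_u\|_Q^2\,du\le b^2.$$

In particular, $1/\rho\le\mathbb E\tau<\infty$. Replace $\tau$ by zero with a suitable probability so that its mean is exactly $1/\rho$. Lemma A.1 gives $\Psi(Q,\rho)\le\operatorname{tr}Q+\rho b^2$. Both bounds now follow from $\alpha^2=\operatorname{tr}Q/(2G(Q))$.

*Proof of 3).* We have $U_m'(y)=\frac12\int_0^1x^{m/2-1}e^{-(1-x)y/2}dx$. So $U_m$ is increasing and concave. Also, $U_m(0)=0$ and $U_m(y)\to\infty$. Moreover,

$$(m+y)U_m'+2yU_m''=\int_0^1\frac{d}{dx}\big(x^{m/2}e^{-(1-x)y/2}\big)\,dx=1,$$

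which says that $\mathcal LU_m(\|\cdot\|^2)=1$. As in 1), $\mathbb E\tau\le U_m(\mathbb E\|X_\tau\|^2)$. Equality holds for the exit time from any centered ball. □

### E. Useful Lemmas

**Lemma A.1:** For an almost surely finite stopping time $\tau$,

$$\mathbb E\|X_\tau\|_Q^2=\mathbb E\int_0^\tau\big(\operatorname{tr}Q+\|X_u\|_Q^2\big)\,du.$$

If $\tau=\nu h$ with $\nu$ an integer, this also equals $\beta\,\mathbb E\sum_{l<\nu}(\operatorname{tr}Q+\|X_{lh}\|_Q^2)$.

*Proof:* For bounded $\tau$, both identities follow from optional stopping. The process $e^{-u/2}X_u$ is an $L^2$-bounded martingale. Hence, on $\{\tau>u\}$, the conditional mean of $\|X_\tau\|_Q^2$ at time $u$ is at least $\|X_u\|_Q^2$. So $\mathbb E\|X_{\tau\wedge u}\|_Q^2\le\mathbb E\|X_\tau\|_Q^2$, and Fatou's lemma gives equality in the limit. Monotone convergence handles the right sides. □

**Lemma A.2:** Let $c\ge0$. Every stopping time with $0<\mathbb E\tau<\infty$ satisfies $\mathbb E\|X_\tau\|_Q^2+c\ge\kappa(Q,c)\,\mathbb E\tau$. Moreover, for $\rho\in[0,\infty]$ and with $0\cdot\infty=0$,

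$$\Psi(Q,\rho)=\sup_{c\ge0,\ c\text{ rational}}\{\kappa(Q,c)-c\rho\}.$$

The same duality holds for $\Psi_0$ when $\kappa$ is defined from $\Psi_0$.

*Proof:* For the first claim, take $\rho=1/\mathbb E\tau$. By randomization, $\psi(a)=\inf\{\mathbb E\|X_\tau\|_Q^2:a\le\mathbb E\tau<\infty\}$ is convex with $\psi(0)=0$. So $\Psi(Q,\rho)=\rho\psi(1/\rho)$ is convex and nonincreasing in $\rho$, as is $\Psi_0$. Take a supporting line at $\rho$, and approximate its negated slope from above by rationals. This gives the duality for $0<\rho<\infty$. The endpoints follow because, by Theorem II.3 1), the values assigned there are the limits of $\Psi$. □

The next lemma applies the rearrangement method of [12], [13] one coordinate at a time.

**Lemma A.3:** Let $Q\succ0$, $\lambda\in\mathbb R$, and let $a_0,a_1,\dots\in\mathbb R^m$ be fixed. Let $1\le\nu\le N$ be a stopping time of a filtration for which $(X_{lh})_l$ is Markov. Then some stopping time $1\le\nu'\le N$ of $(X_{lh})_l$ satisfies

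$$\mathbb E\sum_{l<\nu}\big(\lambda-\|X_{lh}-a_l\|_Q^2\big)\le\mathbb E\sum_{l<\nu'}\big(\lambda-\|X_{lh}\|_Q^2\big).$$

*Proof:* Take $Q$ diagonal. The process $e^{-lh/2}X_{lh}$ has independent increments, whose densities $\varphi_l$ are products of centered Gaussian densities. Define

$$r_l(y)=\lambda-\|e^{lh/2}y-a_l\|_Q^2,\qquad W_N=0,\qquad W_l=r_l+\varphi_l*(W_{l+1})_+.$$

By dynamic programming, $W_0(0)$ is the maximum of the left side over $\nu$. Each $W_l$ is continuous, and $(W_l)_+$ has compact support. Define $\tilde r_l$ and $\tilde W_l$ in the same way after setting the first coordinate of every $a_l$ to zero.

For a bounded Borel set $E\subset\mathbb R$, let $E^*$ be the centered interval of the same length. Write $g\prec\tilde g$ if $\int_Eg\,dy_1\le\int_{E^*}\tilde g\,dy_1$ for all such $E$ and all $y_2,\dots,y_m$. Clearly $r_l\prec\tilde r_l$. The relation is preserved by the following operations.

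- *Sums, and Gaussian convolution in $y_2,\dots,y_m$.* This follows by linearity.
- *Positive parts.* Apply the relation to $E\cap\{g>0\}$, whose centered interval is contained in $E^*$.
- *Convolution in $y_1$ with a centered Gaussian density $\varphi$*, for nonnegative compactly supported $g$ and $\tilde g$. Let $g^*$ be the symmetric decreasing rearrangement of $g$ in $y_1$. Then
$$\int_E\varphi*g\le\int(\varphi*1_{E^*})\,g^*\le\int(\varphi*1_{E^*})\,\tilde g=\int_{E^*}\varphi*\tilde g.$$
The first step is Riesz's rearrangement inequality [21, Ch. 3]. For the second, $\int_Jg^*\le\int_J\tilde g$ on every centered interval $J$, and $\varphi*1_{E^*}$ is a mixture of indicators of such intervals.

Backward induction gives $W_0\prec\tilde W_0$. Shrinking $E=[-\delta,\delta]$ to a point gives $W_0(0)\le\tilde W_0(0)$. Repeat for the other coordinates, and let $\nu'$ be optimal for $a_l\equiv0$. □

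**Lemma A.4** ([22, Theorem 1]): Let $Z_1,\dots,Z_N$ be i.i.d. in $\mathbb R^m$ with mean zero, identity covariance and a finite fourth moment. There is a coupling with $Z\sim N(0,NI)$ such that $\mathbb E\|\sum_iZ_i-Z\|^2\le C_m\mathbb E\|Z_1\|^4$, where $C_m$ depends only on $m$.

**Lemma A.5** (Le Cam [18]; see [23, Theorem 3.1]): Let $\{P_\theta\}$ be a dominated family on a Borel subset of a Euclidean space. Suppose it is differentiable in quadratic mean at $\theta$, with nonsingular Fisher information $J$. For every $D>0$, there are Markov kernels $\mathcal K_N$ such that

$$\sup_{\|v\|\le D}\big\|\mathcal K_N\,N(v,J^{-1})-P_{\theta+v/\sqrt N}^{\otimes N}\big\|_{\mathrm{TV}}\to0.$$
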